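\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{How Many Extra Seats Make Stable Matching\\ Approximately Incentive Compatible for Both Sides?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Every stable matching mechanism can be manipulated, and a college can multiply its utility by an arbitrarily large factor by lying. We determine how many seats must be added to a market to prevent this. We consider many-to-many markets with additive utilities, unacceptable partners and at most one contract per pair. A mechanism is $\eps$-incentive compatible ($\eps$-IC) if telling the truth always yields at least $1-\eps$ times the expected utility of any lie. We show that every stable rule becomes $\eps$-IC for all agents on both sides when a geometric number of seats, with mean $(1-\eps)/\eps$, is added to every capacity. This holds for all preference profiles and all market sizes. The geometric tail is exactly optimal: any $\eps$-IC mechanism for college admissions that is stable for enlarged capacities, and adds a bounded expected number of seats per agent, must add $R$ or more seats with worst-case probability at least $(1-\eps)^R$. Hence our mean is optimal within a factor $e$, and no bounded mean permits exact incentive compatibility. Two variants respect the original capacities. One returns a fractional matching with stability factor at least $\eps/3$. The other, for markets where all capacities are large, is with high probability exactly stable after a bounded number of seats are withheld. Finally, if a pair may choose among many contracts, no mechanism that uses only mutually acceptable contracts has a constant stability factor for any $\eps<1/2$.
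\end{abstract}

\section{Introduction}

Stability and truthful reporting are the two classical demands on a matching mechanism, and they conflict. The deferred acceptance algorithm \cite{GS} is truthful for the proposing side of a marriage market \cite{DF,Roth82}, but no stable mechanism is truthful for both sides \cite{Roth82}. In college admissions, no stable mechanism is truthful even for the colleges alone \cite{Roth85}, and colleges can also profit by hiding seats \cite{Sonmez}.

Narang and Narahari \cite{NN} made the conflict quantitative, using cardinal utilities and a multiplicative notion of $\eps$-incentive compatibility. For one-to-one markets they show that no mechanism returning a stable fractional matching is $\eps$-IC with $\eps<1/2$. They observe that the average of the two deferred acceptance outcomes is $1/2$-IC and $1/2$-stable, and they ask how much more can be gained by relaxing stability. We study this question for every $\eps>0$, in markets with arbitrary capacities where no agent may be given an unacceptable partner.

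\subsection{Extra Seats and Fractional Matchings}

One way to relax stability is to keep it exact while enlarging the capacities. The outcome has no blocking pair, and its cost is the number of seats added. A second way is to keep the capacities and return an approximately stable fractional matching, as in \cite{CFKV,NN}. The two are closely related, since scaling down an overbooked stable matching gives an approximately stable fractional one. We determine the optimal trade-off for the first relaxation and then apply the resulting mechanism to the second.

\subsection{Our Contributions}

Throughout, utilities are additive and nonnegative. Except in the last item, each pair has at most one contract.
\begin{itemize}
\item Section~\ref{sec:lower} gives a lower bound for college admissions. It covers every $\eps$-IC mechanism that is stable for enlarged capacities and adds a bounded expected number of seats per agent. The added seats may depend arbitrarily on the reports. For each $R$, the worst-case probability of adding at least $R$ seats to one agent is at least $(1-\eps)^R$.
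\item Section~\ref{sec:upper} attains this bound for all $R$ at once, in all many-to-many markets. The mechanism draws one geometric number for each side, adds it to all capacities on that side, and returns any stable matching. It also limits the gains from hiding seats and from collusion within one side.
\item Section~\ref{sec:frac} removes the overbooking. For every $\eps>0$ we obtain a polynomial-time $\eps$-IC fractional mechanism with stability factor at least $\eps/3$. If all capacities exceed a threshold $K=O(\eps^{-1}\log(1/\eta))$, we also obtain an $\eps$-IC lottery over feasible matchings that, with probability $1-\eta$, is exactly stable after at most $K$ seats per agent are withheld.
\item Section~\ref{sec:contracts} shows that the restriction to one contract per pair cannot be dropped. With $c$ contracts between two agents, each of whom may veto contracts, the stability factor decays polynomially in $c$ for every $\eps<1/2$.
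\end{itemize}

\subsection{Relevant Work}

The closest work is \cite{NN}, whose definition of $\eps$-IC we use. Cardinal stability of fractional matchings and its multiplicative relaxation were studied by Caragiannis et al.\ \cite{CFKV}. Nguyen and Vohra \cite{NV} perturb capacities to restore the existence of stable matchings with couples. We use the same kind of relaxation to restore incentives.

Approximate truthfulness of stable mechanisms is known in large markets with random preferences \cite{IM,KP}. For worst-case preferences, Kannan, Morgenstern, Roth and Wu \cite{KMRW} use differential privacy to compute approximately stable, school-optimal matchings that are approximately truthful for students. Their incentive guarantee is additive, concerns one side, and needs school capacities that grow with the market. Ours is multiplicative, concerns both sides, and is independent of the market size.

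The idea of deriving approximate truthfulness from a distribution that changes little under a shift is due to McSherry and Talwar \cite{MT}, and geometric noise is a standard way to obtain such a distribution \cite{GRS}. Our comparison lemma is a counting argument in the tradition of the blocking lemma \cite{GaleSot} and the limits on manipulation in \cite{DGS}. The strong effect of a small imbalance between the two sides also appears, for random markets, in \cite{AKL}.

Other work measures the instability of truthful or nearly truthful mechanisms by additive violations \cite{RFLMKP} or by counting blocking pairs \cite{KS}. Matching with contracts is the model of \cite{HM}. Our impossibility result for it is similar in spirit to the posted-price characterization of \cite{HR}.

\section{Preliminaries and Overview of Main Results}

\subsection{Definitions}

An \emph{instance} $I$ has two finite sides, $M$ and $W$, whose members we call men and women. Each agent $a$ has an integer capacity $q_a\ge1$ and a utility $u_a(b)\ge0$ for each agent $b$ on the other side. The utility of a set of partners is the sum of their utilities. Agent $b$ is \emph{acceptable} to $a$ if $u_a(b)>0$, and $E(I)$ is the set of mutually acceptable pairs. Ties are broken by a fixed order of the agents, so $u_a$ induces a strict order $\succ_a$. In a \emph{college admissions} instance, all agents on one side, the students, have capacity one.

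A \emph{quota vector} $r$ assigns a positive integer to each agent. An \emph{$r$-matching} is a set $X\subseteq E(I)$ in which the set $X(a)$ of partners of each agent $a$ has size at most $r_a$. Agent $a$ is \emph{full} if $|X(a)|=r_a$.

\begin{definition}[Stability]
Agent $a$ is \emph{closed to} $b$ in an $r$-matching $X$ if $a$ is full and $b'\succ_a b$ for every $b'\in X(a)$. The matching is \emph{$r$-stable} if, in each pair of $E(I)\setminus X$, at least one member is closed to the other.
\end{definition}

An agent is never closed to one of its own partners. For every $r$, an $r$-stable matching exists and deferred acceptance finds one in polynomial time \cite{GS,BB}.

\begin{definition}[Seat-Adding Mechanism]
A \emph{seat-adding mechanism} maps each instance to a random pair $(r,X)$ such that $r\ge q$ and $X$ is $r$-stable. The number of \emph{extra seats} of agent $a$ is $\xi_a=r_a-q_a$.
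\end{definition}

Seats may be added on both sides, so a student may also receive several partners.

A \emph{fractional matching} is a vector $x\in[0,1]^{E(I)}$ with $\sum_b x_{ab}\le q_a$ for all $a$. It gives $a$ the utility $u_a(x)=\sum_b u_a(b)x_{ab}$. Since the constraint matrix is totally unimodular, $x$ is the expectation of a lottery over $q$-matchings. All outcomes in this paper use only mutually acceptable pairs.

\begin{definition}[Stability Factor]
A fractional matching $x$ has \emph{stability factor} $\alpha$ if, for each pair in $E(I)$, either the pair has weight at least $\alpha$, or one member $a$ places total weight at least $\alpha q_a$ on partners ranked at least as high as the other member.
\end{definition}

With unit capacities this implies, for every $(m,w)\in E(I)$,
\begin{equation}\label{eq:card}
u_m(x)\ge\alpha\,u_m(w)\qquad\text{or}\qquad u_w(x)\ge\alpha\,u_w(m).
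\end{equation}
Condition~\eqref{eq:card} is called $(1-\alpha)$-stability in \cite{CFKV,NN}.

A \emph{misreport} of agent $a$ consists of any nonnegative utility vector and any capacity in $\{1,\dots,q_a\}$.

\begin{definition}[$\eps$-IC]
Let $\eps\in[0,1)$. A mechanism is \emph{$\eps$-IC} if, in every instance, each agent's expected utility is at least $1-\eps$ times its expected true utility after any misreport of its own. It is \emph{coalitionally $\eps$-IC} if, for every set $C$ of agents on the same side, each $a\in C$ has expected utility at least $(1-\eps)^{|C|}$ times its expected true utility after any joint misreport by $C$.
\end{definition}

The coalitional property implies $\eps$-IC. It bounds the gain of each member, even when the other members sacrifice themselves.

\subsection{Some Structural Observations}

The averaging mechanism of \cite{NN} does not extend to college admissions. The following example is of the kind used in \cite{Roth85,Sonmez}.

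\begin{observation}
In college admissions, no lottery over $q$-stable matchings is $\eps$-IC for any $\eps<1$.
\end{observation}

Let college $h$ have capacity two, with $u_h(s_1)=1$ and $u_h(s_2)=\lambda$ for a small $\lambda>0$. Let college $h'$ have capacity one and prefer $s_2$. Student $s_1$ prefers $h'$, student $s_2$ prefers $h$, and all pairs are acceptable. The only stable matching is $\{(h,s_2),(h',s_1)\}$. If $h$ declares $s_2$ unacceptable, the only stable matching is $\{(h,s_1),(h',s_2)\}$. The utility of $h$ rises from $\lambda$ to $1$.

\begin{observation}
Let $x$ have stability factor $\alpha$ in a college admissions instance. No college and set of students can all raise their utilities by a factor greater than $1/\alpha$ by matching with each other.
\end{observation}

Let $S$ be a nonempty set of at most $q_h$ students acceptable to $h$, each with $u_s(x)<\alpha u_s(h)$. Let $s^*$ be the one that $h$ likes best. For the pair $(h,s^*)$, only the condition on $h$ can hold. Thus $u_h(x)\ge\alpha q_h u_h(s^*)\ge\alpha u_h(S)$.

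\subsection{Overview of Main Results}

The first two theorems identify the optimal tail for the number of extra seats.

\begin{theorem}\label{thm:lower}
Let $\eps\in[0,1)$ and $B<\infty$. Suppose a seat-adding mechanism is $\eps$-IC on all college admissions instances, and $\E[\xi_a]\le B$ for all such instances and all agents $a$. Then for every integer $R\ge1$,
\[
\sup\ \Pr[\xi_s\ge R]\ \ge\ (1-\eps)^R,
\]
where the supremum is over college admissions instances and students $s$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1)$ there is a coalitionally $\eps$-IC seat-adding mechanism, defined on all instances, such that $\Pr[\xi_a\ge R]=(1-\eps)^R$ for every agent $a$ and integer $R\ge0$. In particular, $\E[\xi_a]=(1-\eps)/\eps$.
\end{theorem}

\begin{corollary}\label{cor:mean}
For $\eps\in(0,1)$, the best uniform bound on $\E[\xi_a]$ among $\eps$-IC seat-adding mechanisms lies between $\frac{1-\eps}{e\eps}$ and $\frac{1-\eps}{\eps}$. For $\eps=0$ there is no finite bound. For no $\eps<1$ can $\xi_a$ be bounded by a constant with probability one.
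\end{corollary}

The next two results never exceed a capacity.

\begin{theorem}\label{thm:frac}
For every $\eps\in(0,1)$ there is a coalitionally $\eps$-IC mechanism that, on every instance, returns in polynomial time a fractional matching with stability factor
\[
\eps\cdot\max\bigl\{\tfrac13,\ \eps^2,\ 1-\sqrt{8\eps}\bigr\}.
\]
\end{theorem}

Among coalitionally $\eps$-IC mechanisms this factor is asymptotically optimal as $\eps\to0$, by Proposition~\ref{prop:coal}.

\begin{theorem}\label{thm:large}
Let $\eps\in(0,1)$, $\eta\in(0,1/2]$ and $K=\lceil(2/\eps)\ln(2/\eta)\rceil$. Suppose that all true and reported capacities, on both sides, exceed $K$. There is a coalitionally $\eps$-IC randomized mechanism that always returns a $q$-matching. With probability at least $1-\eta$, this matching is $r$-stable for some $r$ with $q_a-K\le r_a\le q_a$ for all $a$.
\end{theorem}

The last result concerns the model with contracts, defined in Section~\ref{sec:contracts}.

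\begin{theorem}\label{thm:contracts}
Consider two agents of capacity one who share $2^d$ contracts. Every $\eps$-IC mechanism that uses only mutually acceptable contracts has stability factor at most $(2(1-\eps))^{-d}$.
\end{theorem}

\section{Results on Extra Seats and Incentive Compatibility}

\subsection{A Lower Bound for College Admissions}\label{sec:lower}

We construct a market with $R$ large colleges, called blockers. Each blocker obtains valuable students when certain other colleges, called meters, are full. The meters can be filled only by students who prefer every blocker. If all blockers reject these students, the meters fill up. Incentive compatibility lets us undo the rejections one blocker at a time, losing a factor $1-\eps$ at each step. At the end, a student who reaches a meter must also hold all $R$ blockers.

The mechanism might try to avoid this by giving extra seats to the valuable students instead. We arrange those students in a tree so that this has a negligible effect.

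\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $R$ and an integer $D\ge2$. Put $N=D^{R+2}$ and $c=N-D^{R+1}$. Take the complete $D$-ary tree with levels $1,\dots,R+1$, so that level $j$ has $D^{j-1}$ nodes. The agents are as follows.
\begin{itemize}
\item Each leaf is a college of capacity $c$, called a \emph{meter}.
\item There are $R$ further colleges $h_1,\dots,h_R$, the \emph{blockers}. Their capacities exceed the number of students, so they are never full.
\item Each meter has $N$ \emph{test students} of its own. A test student accepts all blockers and, as his last choice, his meter.
\item Each node at level $j\le R$ is a \emph{prize student}. He accepts all meters below him in the tree and, as his last choice, $h_j$.
\end{itemize}
A meter accepts its own test students and its $R$ ancestors. It ranks the test students first, and then the ancestors in the order of levels $1,2,\dots,R$.

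Blocker $h_j$ has utility $D^{-(j-1)}$ for each prize student at level $j$ and accepts no other prize student. It is \emph{active} if it has utility $1/(ND^{R+1})$ for every test student, and \emph{inactive} if it accepts no test student. All test students together are worth $1/D$ to an active blocker. Let $I_i$ be the instance in which exactly $h_1,\dots,h_i$ are active. For $j\le R$, let $U_j(i)$ be the expected fraction of level-$j$ prize students who are matched to $h_j$ in $I_i$.

\medskip\noindent\emph{Step 1: $U_1(0)\ge1-B/D$.}
By Markov's inequality and a union bound over the $D^R$ meters, with probability at least $1-B/D$ every meter has quota at most $N$. Assume this happens. In $I_0$ a test student can be matched only to his meter. Each meter is then full and holds only test students, since otherwise it would block with one of its unmatched test students. Hence the root holds no meter. As $h_1$ is not full, the root is matched to $h_1$.

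\medskip\noindent\emph{Step 2: $U_{j+1}(i)\ge U_j(i)-B/D$ for all $i$ and all $j<R$.}
Suppose a level-$j$ prize student $p$ is matched to $h_j$. This is his last choice, so he is not closed to any meter below him. Each such meter is therefore matched to him or closed to him. At most $\xi_p$ of them are matched to him.

A meter below $p$ that is closed to $p$ is also closed to its ancestor at level $j+1$, whom it ranks lower. So all but at most $\xi_p$ children of $p$ find all their meters closed. Such a child holds no meter and is therefore matched to $h_{j+1}$. Sum over $p$, take expectations, and divide by $D^j$.

\medskip\noindent\emph{Step 3: $U_j(j)+1/D\ge(1-\eps)U_j(j-1)$ for all $j\le R$.}
In $I_j$ the expected utility of $h_j$ is at most $U_j(j)+1/D$. By reporting that it is inactive, $h_j$ produces $I_{j-1}$ and obtains $U_j(j-1)$. The claim follows from $\eps$-IC.

\medskip
Steps 1 to 3 give $U_j(j)\ge(1-\eps)^j-j(B+1)/D$ by induction on $j$.

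\medskip\noindent\emph{Step 4: counting seats in $I_R$.}
As in Step 2, if a level-$R$ prize student $p$ is matched to $h_R$, then at least $D-\xi_p$ of his $D$ meters are closed to him. So the expected fraction of meters that are full is at least $U_R(R)-B/D$. A full meter holds at least $c-R\ge(1-2/D)N$ of its test students.

In $I_R$ every blocker accepts every test student and is not full. A test student who holds his meter must therefore also hold all $R$ blockers, so he has at least $R$ extra seats. Averaging over test students, one of them satisfies
\[
\Pr[\xi_s\ge R]\ \ge\ \Bigl(1-\frac2D\Bigr)\Bigl((1-\eps)^R-\frac{(R+1)(B+1)}{D}\Bigr).
\]
Let $D\to\infty$.
\end{proof}

The proof uses only misreports in which one college declares some students unacceptable.

\subsection{A Mechanism with Geometrically Many Extra Seats}\label{sec:upper}

Write $p_\eps(j)=\eps(1-\eps)^j$ for $j=0,1,2,\dots$.

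\begin{mechanism}\label{mech}
Draw $\sigma$ and $\tau$ independently from $p_\eps$. Set $r_m=q_m+\sigma$ for every $m\in M$ and $r_w=q_w+\tau$ for every $w\in W$. Return any $r$-stable matching.
\end{mechanism}

The analysis rests on a deterministic fact. Whatever a man can obtain by lying, he does at least as well by telling the truth when every woman has one more seat. This holds however the stable matchings are selected.

\begin{lemma}\label{lem:seat}
Let $I'$ arise from $I$ by a joint misreport of a set $C\subseteq M$. Let $X$ be $r$-stable in $I$ and let $X'$ be $r'$-stable in $I'$, where
\[
r_m=r'_m\ \ (m\in M\setminus C),\qquad r_m\ge r'_m\ \ (m\in C),\qquad r_w\ge r'_w+|C|\ \ (w\in W).
\]
Then $u_m(X(m))\ge u_m(X'(m))$ for every $m\in C$, where $u_m$ is the utility in $I$.
\end{lemma}

\begin{proof}
Let $A$ be the set of women $w$ who are closed in $X$ to some member of $X'(w)$. Every woman in $A$ is full in $X$. We first show that
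\begin{equation}\label{eq:honest}
|X(m)\cap A|\le|X'(m)\cap A|\qquad\text{for every }m\in M\setminus C.
\end{equation}
Fix such a man $m$. He belongs to the same mutually acceptable pairs in $I$ and in $I'$. Inequality~\eqref{eq:honest} is immediate unless some $w\in A$ lies in $X(m)\setminus X'(m)$, so assume there is such a $w$.

By the definition of $A$, this woman prefers $m$ to one of her partners in $X'$. She is therefore not closed to $m$ in $X'$, and stability of $X'$ implies that $m$ is closed to $w$ in $X'$. Thus $|X'(m)|=r_m\ge|X(m)|$, and $m$ prefers every member of $X'(m)$ to $w$.

Now take any $w'\in X'(m)\setminus X(m)$. In $X$ the man holds $w$, so he is not closed to $w'$. By stability of $X$, she is closed to him in $X$, which means that $w'\in A$. Hence $X'(m)\setminus X(m)\subseteq A$, and
\[
|X'(m)\cap A|-|X(m)\cap A|\ \ge\ |X'(m)\setminus X(m)|-|X(m)\setminus X'(m)|\ \ge\ 0 .
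\]
This proves~\eqref{eq:honest}.

Each woman has at most $|C|$ partners from $C$ in $X$. Summing~\eqref{eq:honest} gives
\[
\sum_{w\in A}r'_w\ \le\ \sum_{w\in A}(r_w-|C|)\ \le\sum_{m\in M\setminus C}|X(m)\cap A|\ \le\sum_{m\in M\setminus C}|X'(m)\cap A| .
\]
So in $X'$ the men outside $C$ occupy every seat of every woman in $A$. Consequently $X'(m)\cap A=\varnothing$ for all $m\in C$.

Finally, fix $m\in C$ and let $Y$ be the set of members of $X'(m)$ that are truly acceptable to him. If $Y\subseteq X(m)$ we are done. Otherwise consider any $w\in Y\setminus X(m)$. The pair $(m,w)$ lies in $E(I)$. Since $w\notin A$, she is not closed to $m$ in $X$, so $m$ is closed to her. Thus $m$ prefers every member of $X(m)$ to every member of $Y\setminus X(m)$, and $|X(m)|=r_m\ge|Y|$. It follows that $u_m(X(m))\ge u_m(Y)=u_m(X'(m))$.
\end{proof}

The lemma also holds with the two sides exchanged. The following consequence covers all our mechanisms. We identify a matching with its indicator vector.

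\begin{lemma}\label{lem:shift}
Let $\rho(q,j)$ be a positive integer that is nondecreasing in $q$ and strictly increasing in $j\ge0$. For each reported instance and all $s,t\ge0$, let $X_{s,t}$ be any, possibly random, stable matching for the quotas $\rho(q_m,s)$ on $M$ and $\rho(q_w,t)$ on $W$. Let $\omega(s,t)\ge0$ be fixed summable weights with
\[
\omega(s+1,t)\ge(1-\eps)\,\omega(s,t)\qquad\text{and}\qquad\omega(s,t+1)\ge(1-\eps)\,\omega(s,t).
\]
Then any mechanism with expected outcome $\sum_{s,t}\omega(s,t)\,\E[X_{s,t}]$ is coalitionally $\eps$-IC.
\end{lemma}

\begin{proof}
By symmetry, consider a set $C$ of $g$ men and a member $m$. Let $X_{s,t}$ be the matchings under the true reports and $X'_{s,t}$ those after a joint misreport by $C$. Lemma~\ref{lem:seat} gives $u_m(X_{s,t+g})\ge u_m(X'_{s,t})$ for all realizations. Therefore
\[
\sum_{s,t}\omega(s,t)\,\E\,u_m(X_{s,t})\ \ge\ \sum_{s,t}\omega(s,t+g)\,\E\,u_m(X_{s,t+g})\ \ge\ (1-\eps)^g\sum_{s,t}\omega(s,t)\,\E\,u_m(X'_{s,t}).\qedhere
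\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:shift} to Mechanism~\ref{mech}, with $\rho(q,j)=q+j$ and $\omega(s,t)=p_\eps(s)p_\eps(t)$. Each $\xi_a$ has distribution $p_\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
The upper bound is Theorem~\ref{thm:upper}. By Theorem~\ref{thm:lower}, any finite bound $B$ satisfies $B\ge R(1-\eps)^R$ for all $R$. This is impossible when $\eps=0$.

For $\eps>0$ take $R=\lfloor1/\eps\rfloor$, so that $1/(R+1)<\eps\le1/R$. The function $z(1-z)^{R-1}$ is increasing on $[0,1/R]$. Hence $R\eps(1-\eps)^{R-1}\ge(R/(R+1))^R\ge1/e$, which gives $B\ge(1-\eps)/(e\eps)$.

If $\xi_a\le B$ held with probability one, Theorem~\ref{thm:lower} would fail for $R>B$.
\end{proof}

\section{Results on Fractional Matchings}\label{sec:frac}

\subsection{Arbitrary Capacities}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
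Let $\rho(q,j)=q(1+j)$ and compute $X_{s,t}$ by deferred acceptance. With $\sigma$ and $\tau$ drawn independently from $p_\eps$, return
\[
x=\eps\,\E[X_{\sigma,\tau}].
\]
Since $\E[1+\sigma]=\E[1+\tau]=1/\eps$, the total weight at $a$ is at most $q_a$. So $x$ is a fractional matching, and the mechanism is coalitionally $\eps$-IC by Lemma~\ref{lem:shift}.

Let $n$ be the size of the larger side. An agent whose quota exceeds $n$ is never full, so we may take $X_{s,t}=X_{\min(s,n),\min(t,n)}$. Thus $(n+1)^2$ runs of deferred acceptance determine $x$.

For stability, fix $(m,w)\in E(I)$. In the random matching $X_{\sigma,\tau}$, let $F_0$ be the event that the pair is matched. Let $F_m$ be the event that $m$ is closed to $w$, and $F_w$ the event that $w$ is closed to $m$. At least one of the three always occurs. The pair has weight $\eps\Pr[F_0]$. The weight that $m$ places on partners better than $w$ is at least
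\begin{equation}\label{eq:above}
\eps\,q_m\,\E[(1+\sigma)\mathbf 1_{F_m}]\ \ge\ \eps\,q_m\Pr[F_m],
\end{equation}
and likewise for $w$.

One of the three events has probability at least $1/3$. One of them contains the event $\sigma=\tau=0$, which has probability $\eps^2$. This gives the factors $\eps/3$ and $\eps^3$.

For the last factor put $f=\Pr[F_m]$. Since $\Pr[\sigma<j]\le j\eps$,
\[
\E[(1+\sigma)\mathbf 1_{F_m}]=\sum_{j\ge0}\Pr[F_m,\ \sigma\ge j]\ \ge\ \sum_{j\ge0}\max\{f-j\eps,0\}\ \ge\ \frac{f^2}{2\eps}.
\]
If $f\ge\sqrt{2\eps}$, the left side of~\eqref{eq:above} is at least $\eps q_m$. The same argument applies to $w$. If both $F_m$ and $F_w$ have probability below $\sqrt{2\eps}$, then $\Pr[F_0]\ge1-\sqrt{8\eps}$.
\end{proof}

\begin{proposition}\label{prop:coal}
Let $\eps\in(0,1)$. Suppose a coalitionally $\eps$-IC mechanism returns a fractional matching satisfying~\eqref{eq:card} on every instance with unit capacities. Then $\alpha\le\eps/(1-\eps)$.
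\end{proposition}

\begin{proof}
Take one woman $w$ and men $m_1,\dots,m_n$ who all have utility $1$ for her. Let $u_w(m_j)=\lambda^j$ with $\lambda\in(0,1)$. Suppose $m_1,\dots,m_{j-1}$ declare her unacceptable, and let $y$ be the resulting weight of $(m_j,w)$. By~\eqref{eq:card}, either $y\ge\alpha$ or $\lambda^jy+\lambda^{j+1}\ge\alpha\lambda^j$. In both cases $y\ge\alpha-\lambda$.

Apply the coalitional guarantee to $\{m_1,\dots,m_j\}$. Under the true reports, $(m_j,w)$ has weight at least $(1-\eps)^j(\alpha-\lambda)$. These weights sum to at most one. Let $\lambda\to0$ and $n\to\infty$.
\end{proof}

\subsection{The Case of Large Capacities}

When all capacities are large, the extra seats can be taken from a small reserve.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Put $\gamma=\eps/2$ and $\rho(q,j)=q-K+j$. Draw $\sigma$ and $\tau$ independently from $p_\gamma$, and define
\[
\theta(s,t)=(1-\gamma)^{\max\{s-K,0\}+\max\{t-K,0\}}.
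\]
Since $q_a>K\ge1/\gamma$, for every integer $j\ge0$ we have
\[
(1-\gamma)^j(q_a+j)\le(1-\gamma)^j(1+\gamma)^jq_a\le q_a.
\]
So $\theta(\sigma,\tau)X_{\sigma,\tau}$ is always a fractional matching. Return a random $q$-matching with this expectation.

The weights $\omega(s,t)=p_\gamma(s)p_\gamma(t)\theta(s,t)$ satisfy the hypothesis of Lemma~\ref{lem:shift}, because $(1-\gamma)^2\ge1-\eps$. With probability at least $1-2(1-\gamma)^{K+1}\ge1-\eta$, both $\sigma$ and $\tau$ are at most $K$. In that case $\theta=1$ and the output is $X_{\sigma,\tau}$ itself, which is stable for quotas between $q_a-K$ and $q_a$.
\end{proof}

\subsection{The Case of Multiple Contracts}\label{sec:contracts}

Lemma~\ref{lem:seat} uses the fact that a man occupies at most one seat of each woman. We now show that no other argument can avoid a restriction of this kind.

Consider one man and one woman, each of capacity one, and a finite set of contracts between them. They report nonnegative utility vectors $u$ and $v$ over the contracts, where zero means unacceptable. An outcome $x$ places total weight at most one on the mutually acceptable contracts. Stability factor $\alpha$ requires that, for each mutually acceptable contract, one of the agents receives at least $\alpha$ times its utility for that contract. We use only one consequence: if exactly one contract is mutually acceptable, its weight is at least $\alpha$.

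\begin{proof}[Proof of Theorem~\ref{thm:contracts}]
Identify the contracts with the leaves of a complete binary tree of height $d$, and each node $Q$ with the set of leaves below it. Fix $\lambda>0$. We define vectors $u^Q$ and $v^Q$ whose support is exactly $Q$. At a leaf, both equal $\mathbf 1_Q$. If $Q$ has children $Q_0$ and $Q_1$, put
\[
u^Q=\mathbf 1_{Q_0}+\lambda u^{Q_1},\qquad v^Q=\mathbf 1_{Q_1}+\lambda v^{Q_0}.
\]
We take $\lambda\le1$, so all entries are at most one.

Call a profile $(u,v)$ a \emph{$Q$-profile} if its mutually acceptable contracts are exactly $Q$, and the restrictions of $u$ and $v$ to $Q$ are positive multiples of $u^Q$ and $v^Q$. We claim that if $Q$ has height $k$, every $Q$-profile receives total weight at least
\[
Z_k=\alpha\Bigl(\frac{2(1-\eps)}{1+\lambda}\Bigr)^k .
\]
For $k=0$ this follows from stability.

Let $k\ge1$ and let $x$ be the outcome at a $Q$-profile. If the man reports $u^{Q_0}$ instead, the result is a $Q_0$-profile, which places weight at least $Z_{k-1}$ on $Q_0$. Measured by $u^Q$, his truthful utility is at most $x(Q_0)+\lambda x(Q_1)$, and the misreport gives him at least $Z_{k-1}$. The woman can similarly report $v^{Q_1}$. By $\eps$-IC,
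\[
x(Q_0)+\lambda x(Q_1)\ge(1-\eps)Z_{k-1},\qquad x(Q_1)+\lambda x(Q_0)\ge(1-\eps)Z_{k-1}.
\]
Adding these gives $x(Q)\ge Z_k$, which proves the claim. At the root we obtain $Z_d\le1$. Let $\lambda\to0$.
\end{proof}

For two agents the threshold $\eps=1/2$ is sharp. Placing weight $1/2$ on each agent's favourite mutually acceptable contract is $1/2$-IC and has stability factor $1/2$, for any number of contracts.

\section{Conclusions and Future Work}

With additive utilities and one contract per pair, stability and $\eps$-incentive compatibility for both sides coexist once every agent receives a geometric number of extra seats. No seat-adding mechanism with bounded mean has a lighter worst-case tail. Scaling the same construction gives, for every $\eps>0$, feasible fractional matchings whose stability factor is independent of the market.

Three questions remain open. First, the optimal mean is determined only within a factor $e$, because Theorem~\ref{thm:lower} uses a different instance for each $R$. Second, that theorem needs colleges with large capacities, and fewer seats might suffice in marriage markets. Third, we have shown the factor in Theorem~\ref{thm:frac} to be asymptotically optimal only under the coalitional guarantee. We do not know the best factor for fractional mechanisms that need only resist individual misreports.

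\begin{thebibliography}{99}

\bibitem{AKL} I.~Ashlagi, Y.~Kanoria, and J.~D. Leshno. Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy}, 125, 2017.

\bibitem{BB} M.~Ba\"iou and M.~Balinski. Many-to-many matching: Stable polyandrous polygamy (or polygamous polyandry). \emph{Discrete Applied Mathematics}, 101, 2000.

\bibitem{CFKV} I.~Caragiannis, A.~Filos-Ratsikas, P.~Kanellopoulos, and R.~Vaish. Stable fractional matchings. \emph{ACM Conference on Economics and Computation}, 2019.

\bibitem{DGS} G.~Demange, D.~Gale, and M.~Sotomayor. A further note on the stable matching problem. \emph{Discrete Applied Mathematics}, 16, 1987.

\bibitem{DF} L.~E. Dubins and D.~A. Freedman. Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly}, 88, 1981.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 1962.

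\bibitem{GaleSot} D.~Gale and M.~Sotomayor. Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics}, 11, 1985.

\bibitem{GRS} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{STOC}, 2009.

\bibitem{HR} K.~M. Hagerty and W.~P. Rogerson. Robust trading mechanisms. \emph{Journal of Economic Theory}, 42, 1987.

\bibitem{HM} J.~W. Hatfield and P.~R. Milgrom. Matching with contracts. \emph{American Economic Review}, 95, 2005.

\bibitem{IM} N.~Immorlica and M.~Mahdian. Marriage, honesty, and stability. \emph{SODA}, 2005.

\bibitem{KMRW} S.~Kannan, J.~Morgenstern, A.~Roth, and Z.~S. Wu. Approximately stable, school optimal, and student-truthful many-to-one matchings (via differential privacy). \emph{SODA}, 2015.

\bibitem{KP} F.~Kojima and P.~A. Pathak. Incentives and stability in large two-sided matching markets. \emph{American Economic Review}, 99, 2009.

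\bibitem{KS} K.~Kuwahara and T.~Sugano. The limits of stability under group strategy-proofness. arXiv:2612.04968, 2026.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem{NN} S.~Narang and Y.~Narahari. On the coexistence of stability and incentive compatibility in fractional matchings. arXiv:2001.05652, 2020.

\bibitem{NV} T.~Nguyen and R.~Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review}, 108, 2018.

\bibitem{RFLMKP} S.~S. Ravindranath, Z.~Feng, S.~Li, J.~Ma, S.~D. Kominers, and D.~C. Parkes. Deep learning for two-sided matching. arXiv:2107.03427, 2021.

\bibitem{Roth82} A.~E. Roth. The economics of matching: Stability and incentives. \emph{Mathematics of Operations Research}, 7, 1982.

\bibitem{Roth85} A.~E. Roth. The college admissions problem is not equivalent to the marriage problem. \emph{Journal of Economic Theory}, 36, 1985.

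\bibitem{Sonmez} T.~S\"onmez. Manipulation via capacities in two-sided matching markets. \emph{Journal of Economic Theory}, 77, 1997.

\end{thebibliography}
\end{document}
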